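# A SHORT PROOF OF THE ENERGY SEMINORM CRITERION FOR STATIONARY ITERATIONS ON HERMITIAN SEMIDEFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a singular Hermitian positive semidefinite matrix, and suppose that $H=I-\widetilde MA$ strictly decreases the energy seminorm of every vector outside the nullspace of $A$. Frommer, Nabben, and Szyld proved that $\widetilde M$ is then injective on the range of $A$, that $H$ is semiconvergent, and that the associated iteration converges for every consistent system. A simpler proof of this theorem is given. One triangle inequality shows that the seminorm is a norm on the range of $I-H$, and all three conclusions follow by restricting $H$ to that range. No generalized eigenvectors, Jordan form, or quoted convergence criterion are needed. The argument also identifies the limit and bounds the Euclidean error.

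**Key words.** singular systems, Hermitian semidefinite systems, stationary iterations, energy seminorm, semiconvergence

**AMS subject classifications.** 65F10, 65F20.

## 1. Introduction.

Let $A\in\mathbb C^{n\times n}$ be singular, Hermitian, and positive semidefinite, and let $b\in\mathrm{Range}(A)$, so that the system

$$Ax=b \tag{1.1}$$

is consistent. Every matrix $\widetilde M\in\mathbb C^{n\times n}$, singular or not, defines a stationary iteration

$$x^{k+1}=Hx^k+\widetilde Mb,\qquad H=I-\widetilde MA. \tag{1.2}$$

Splitting methods and Schwarz methods are of this type. If $x^*$ solves (1.1), then $x^*=Hx^*+\widetilde Mb$, and therefore

$$x^k=x^*+H^k(x^0-x^*). \tag{1.3}$$

The spectral property associated with convergence in the singular case is the following; see, e.g., [1], [3].

**Definition 1.1.** *A square matrix is semiconvergent if $1$ is an eigenvalue with equal algebraic and geometric multiplicities, and all its other eigenvalues have modulus less than $1$.*

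Frommer, Nabben, and Szyld [3, Theorem 2.2] showed that $H$ is semiconvergent, and that (1.2) converges to a solution, whenever $H$ strictly decreases the energy seminorm outside $\mathrm{Null}(A)$. Their analysis of splittings and of Schwarz methods rests on this result. The difficulty is that the seminorm does not see $\mathrm{Null}(A)$, so a decreasing seminorm does not obviously prevent the iterates from drifting along that space.

The proof given here starts from the observation that every correction $x^{k+1}-x^k=\widetilde MA(x^*-x^k)$ lies in $\mathrm{Range}(\widetilde MA)$. Under the hypothesis of the theorem, the seminorm is a norm on this subspace, and the problem becomes one about an ordinary contraction.

Section 2 contains the theorem, its proof, and a comparison with earlier arguments. Section 3 applies the resulting decomposition to error bounds and to splittings, and Section 4 concludes.

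## 2. The fundamental result.

The energy seminorm is

$$\|x\|_A=(x^HAx)^{1/2}=\|A^{1/2}x\|_2 .$$

It satisfies the triangle inequality, and it vanishes exactly on $\mathrm{Null}(A)$.

**Theorem 2.1** ([3, Theorem 2.2]). *Let $A\in\mathbb C^{n\times n}$ be singular, Hermitian, and positive semidefinite, and let $\widetilde M\in\mathbb C^{n\times n}$. Suppose that $H=I-\widetilde MA$ satisfies*

$$\|Hx\|_A<\|x\|_A\quad\text{for all }x\notin\mathrm{Null}(A). \tag{2.1}$$

*Then the following hold.*

*(i) $\mathrm{Null}(\widetilde MA)=\mathrm{Null}(A)$; equivalently, $\widetilde M$ is injective on $\mathrm{Range}(A)$.*

*(ii) $H$ is semiconvergent.*

*(iii) For every $b\in\mathrm{Range}(A)$ and every $x^0$, the iteration (1.2) converges to a solution of (1.1).*

*Proof.* Put $B=\widetilde MA=I-H$ and $W=\mathrm{Range}(B)$. For $x\in\mathrm{Null}(A)$ we have $Bx=0$, while for every other $x$,

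$$\|Bx\|_A\ \ge\ \|x\|_A-\|Hx\|_A\ >\ 0. \tag{2.2}$$

This proves (i) and shows that $\|\cdot\|_A$ is a norm on $W$. Thus $W$ meets $\mathrm{Null}(A)=\mathrm{Null}(B)$ only in $0$, and counting dimensions gives $\mathbb C^n=\mathrm{Null}(A)\oplus W$.

The matrix $H$ is the identity on $\mathrm{Null}(A)\neq\{0\}$, and it maps $W$ into itself because $HB=BH$. By (2.1) and the compactness of the unit sphere of $W$, its restriction $T$ to $W$ has operator norm $q<1$ with respect to $\|\cdot\|_A$. Hence

$$H=I\oplus T\ \text{ on }\ \mathrm{Null}(A)\oplus W,\qquad \|T\|_A=q<1, \tag{2.3}$$

which gives (ii), since the eigenvalues of $T$ have modulus at most $q$.

For (iii), let $Ax^*=b$ and write $x^0-x^*=z+w$ with $z\in\mathrm{Null}(A)$ and $w\in W$. By (1.3), $x^k=x^*+z+T^kw\to x^*+z$, which is a solution. ∎

In the trivial case $W=\{0\}$, the operator norm $q$ is understood to be $0$.

**Remark 2.2.** The proof of (2.3) uses no inner product. Let $\nu$ be any seminorm on $\mathbb C^n$ with kernel $K$. Suppose that $H$ fixes every vector of $K$ and that $\nu(Hx)<\nu(x)$ for $x\notin K$. The same proof, with $B=I-H$, shows that $\mathrm{Null}(I-H)=K$ and that $H^k$ converges to the projection onto $K$ along $\mathrm{Range}(I-H)$.

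We now relate the proof to earlier work. The argument in [3] has four steps:

1. The fixed vectors of $H$ are determined.
2. The eigenvalues are located by a case distinction on eigenvectors.
3. A Jordan chain at the eigenvalue $1$ is excluded by contradiction, after expanding the semidefinite inner product.
4. Convergence is deduced from a quoted theorem, the equivalence between semiconvergence and convergence of the iteration, whose usual proof uses the Jordan form.

Here the single line (2.2) does the work of steps 1 and 3. It also provides a norm in which $T$ is a contraction, so the eigenvalue bound and the convergence are both read off from (2.3). In particular, the theorem quoted in step 4 is not needed. The only tools are the triangle inequality, the rank–nullity theorem, and the compactness of a sphere.

These ingredients are classical. The triangle inequality in (2.2) is the familiar one behind the contraction principle; cf. [11]. The closest earlier argument is that of Neumann and Schneider [9, Remark 2.4 and Lemma 2.5]. It concerns matrices that are paracontracting in the sense of Nelson and Neumann [8], that is, matrices which strictly decrease a *norm* at every vector they do not fix. The restriction to $\mathrm{Range}(I-H)$ and the compactness step both appear there, and no novelty is claimed for them. However, [9] starts from a norm on the whole space, and obtains the direct sum from a result on the Jordan blocks of nonexpansive matrices [7]. In the present setting no such norm is given, and (2.2) supplies both the direct sum and the norm on $W$.

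Other treatments first pass to a quotient or to a fixed complement of $\mathrm{Null}(A)$. As described in [3], Lee, Wu, Xu, and Zikatanov [6] show that the residuals tend to zero, and a separate theorem of Cao [2] turns this into convergence of the iterates. Park and Xu [12, Section 4] study the convergence of the orthogonal projections of the iterates onto $\mathrm{Range}(A)$. For products of matrices that contract a consensus seminorm, Ofir, Liu, Morse, and Anderson [10, Theorem 2] control the remaining nullspace component by an equivalence of seminorms and a Cauchy sequence argument. With the complement $W$, the nullspace component is constant, so this second stage disappears. The necessity of the seminorm condition, which is not considered here, is the subject of [4].

## 3. Applications of the decomposition.

We keep the notation $B$, $W$, $T$, and $q$ of the preceding proof.

### 3.1. The limit and the error.

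Part (i) of the next result recovers [3, Remark 2.3] without a quotient space.

**Corollary 3.1.** *Under the hypotheses of Theorem 2.1, let $x^*$ solve (1.1), and let $x^\infty$ be the limit of (1.2). Then*

*(i) $\|Hx\|_A\le q\|x\|_A$ for all $x\in\mathbb C^n$;*

*(ii) $x^\infty$ is the only solution of (1.1) in $x^0+\mathrm{Range}(\widetilde MA)$;*

*(iii) for all $k\ge0$,*

$$\|x^k-x^\infty\|_2\le\frac{\|\widetilde MA^{1/2}\|_2}{1-q}\;q^k\,\|x^0-x^*\|_A. \tag{3.1}$$

*Proof.* If $x=z+w$ with $z\in\mathrm{Null}(A)$ and $w\in W$, then $\|x\|_A=\|w\|_A$ and $\|Hx\|_A=\|Tw\|_A$. This gives (i).

Now let $z+w$ be the decomposition of $x^0-x^*$. Then $x^\infty=x^*+z=x^0-w$ lies in $x^0+W$. Two solutions in $x^0+W$ differ by an element of $W\cap\mathrm{Null}(A)=\{0\}$, which gives (ii).

Finally, write the error $x^k-x^\infty=T^kw\in W$ as $By$. Then $\|By\|_2\le\|\widetilde MA^{1/2}\|_2\|y\|_A$. By the triangle inequality and (i),

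$$(1-q)\|y\|_A\le\|By\|_A\le q^k\|w\|_A=q^k\|x^0-x^*\|_A .$$

Combining the two estimates gives (3.1). ∎

The following example shows why $W$ is used in place of the orthogonal complement of $\mathrm{Null}(A)$.

**Example 3.2.** *For real $t\ne0$, let*

$$A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad \widetilde M=\begin{bmatrix}1/2&0\\t&0\end{bmatrix},\qquad H=\begin{bmatrix}1/2&0\\-t&1\end{bmatrix}.$$

*Condition (2.1) holds, with $q=1/2$. The orthogonal complement $\mathrm{Range}(A)$ is not invariant under $H$. The space $W$ is spanned by $(1,2t)^T$, and $H$ acts on it as multiplication by $1/2$. Both sides of (3.1) equal $2^{-k}\sqrt{1+4t^2}\,\|x^0-x^*\|_A$, so the bound is attained.*

### 3.2. Application to splittings.

The space $W$ is also the one on which definiteness is required in the generalization [3, Theorem 3.2] of Keller's theorem [5]. We include the sufficiency part, using the identity from [3], so that the whole proof of convergence for these splittings is in one place.

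**Theorem 3.3.** *Let $A$ be singular, Hermitian, and positive semidefinite, and let $M,\widetilde M\in\mathbb C^{n\times n}$ satisfy $M\widetilde MA=A$. If $M+M^H-A$ is positive definite on $W=\mathrm{Range}(\widetilde MA)$, then (2.1) holds, and so do the conclusions of Theorem 2.1.*

*Proof.* Let $x\notin\mathrm{Null}(A)$ and $w=\widetilde MAx$. Then $Mw=Ax\ne0$, so $w\ne0$. Since $Hx=x-w$,

$$\|x\|_A^2-\|Hx\|_A^2=2\,\Re(w^HAx)-w^HAw=w^H(M+M^H-A)w>0.\qquad ∎$$

The Schwarz convergence proofs in [3] also proceed by verifying (2.1), so the proof in Section 2 can be substituted there with no other change.

## 4. Conclusions.

For a singular Hermitian positive semidefinite matrix $A$, condition (2.1) makes the energy seminorm a norm on $\mathrm{Range}(\widetilde MA)$. The iteration matrix is then the direct sum of the identity on $\mathrm{Null}(A)$ and a strict contraction on that range. This decomposition gives every assertion of the theorem of Frommer, Nabben, and Szyld. For consistent systems it also gives the limit of the iteration and a Euclidean error bound.
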